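# Finite-amplitude and higher-order insensitizing controls for nonlinear volume-surface reaction-diffusion equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insensitizing control cancels the first derivative of a local energy with respect to the initial state. We show that a nonlinearity allows much more. We consider a smooth quasilinear equation with dynamic boundary conditions, in any dimension, under a sign condition that prevents blow-up. We assume that the control region meets the bulk observation region, and that the bulk law is subquadratic and neither affine nor periodic. Then one open-loop control makes the energy constant, up to any prescribed error, on any prescribed ball of initial states. The same control exactly cancels all derivatives up to a prescribed order along a prescribed finite-dimensional space. Up to an additive constant, the energy can also approximate any continuous function on a compact set of initial states. Counterexamples show that the conditions on the regions, the growth and the form of the law cannot simply be omitted. We also show that the first two derivatives never both vanish in all directions.

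*Keywords:* insensitizing controls, quasilinear parabolic equations, dynamic boundary conditions, relaxed controls, unique continuation.

*MSC 2020:* 35K59, 35K57, 93B05, 93B35, 93C20.

## 1. Introduction

This paper asks how far one open-loop control can protect the energy of a reaction-diffusion process from an unknown initial state. We consider the volume-surface equation

$$
\left\{\begin{aligned}
&\psi_t-\nabla\cdot(\sigma(\psi)\nabla\psi)+a(\psi)=f+v\mathbb 1_\omega&&\text{in }\Omega\times(0,T),\\
&\psi_{\Gamma,t}-\nabla_\Gamma\cdot(\delta(\psi_\Gamma)\nabla_\Gamma\psi_\Gamma)+\sigma(\psi_\Gamma)\partial_\nu\psi+b(\psi_\Gamma)=f_\Gamma&&\text{on }\Gamma\times(0,T),\\
&\psi_\Gamma=\psi|_\Gamma,\qquad \Psi(0)=\Psi_0 .
\end{aligned}\right.\tag{1.1}
$$

Here $\Omega\subset\mathbb R^d$ is a bounded domain with boundary $\Gamma$, the state is $\Psi=(\psi,\psi_\Gamma)$, the source is $F=(f,f_\Gamma)$, and $v$ is the control. Given observation regions $\mathcal O\subset\Omega$ and $\Sigma\subset\Gamma$, the energy is

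$$
\mathcal J_v(\Psi_0)=\int_0^T\mathcal E(\Psi(t))\,dt,\qquad 
\mathcal E(\Psi)=\frac\theta2\int_{\mathcal O}\psi^2+\frac{\theta_\Gamma}2\int_\Sigma\psi_\Gamma^2 .
$$

Following Lions [18], a control insensitizes the energy at a nominal state $\Psi_*$ if $D\mathcal J_v(\Psi_*)=0$. This condition concerns infinitesimal errors only. We study two notions that go beyond the first order. The space $E$ of initial states is defined in Section 2.

**Definition 1.1.** A control $v$ is *$(R,\varepsilon)$-insensitizing* at $\Psi_*\in E$ if
$$|\mathcal J_v(\Psi_*+Z)-\mathcal J_v(\Psi_*)|\le\varepsilon\qquad\text{for all }Z\in E\text{ with }\|Z\|_\infty\le R.$$
It is *insensitizing to order $n$ along a subspace $V\subset E$* if $D^k\mathcal J_v(\Psi_*)$ vanishes on $V^k$ for $1\le k\le n$.

For a linear equation there is an immediate obstruction to both. The response $W$ to a perturbation $Z$ does not depend on the control, so
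$$\mathcal J_v(\Psi_*+Z)+\mathcal J_v(\Psi_*-Z)-2\mathcal J_v(\Psi_*)=2\int_0^T\mathcal E(W)\,dt\qquad\text{for every }v.\tag{1.2}$$

We prove that a nonlinearity removes this obstruction. Suppose that $\omega\cap\mathcal O\ne\varnothing$, and that the bulk law $(\sigma,a)$ is subquadratic and neither affine nor periodic. Under the regularity and sign conditions of Section 2, controls with both properties then exist for all $\Psi_*,R,\varepsilon,n$ and all finite-dimensional $V$.

**Related literature.** Bodart and Fabre [4] made the first derivative small for semilinear heat equations, and de Teresa [9] cancelled it exactly. Superlinear and quasilinear equations are treated in [5, 20], and dynamic boundary conditions in [25, 27]. Our starting point is the paper of Boutaayamou, Et-tahri and Maniar [7]. They obtain $D\mathcal J_v(0)=0$ for (1.1) when $d\le3$ and the source is small and exponentially flat at $t=0$. The recent papers [6, 11] also concern first-order sensitivity. We know of no earlier result on finite-amplitude or higher-order insensitization of this energy, even for Dirichlet conditions.

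The method borrows several ideas:

- relaxed controls [13];
- saturation by large, fast controls [1, 23], with parameters as in [14];
- the observation space of a nonlinear system [15];
- mean-periodic functions [26], and approximation with derivatives as in [22].

Exact first-order insensitization along finite-dimensional spaces of domain variations appears in [10]. Theorem 3.2 is in the spirit of ensemble controllability [2] and of universal approximation by neural networks [17].

**Structure of the paper.** Section 2 fixes the setting, and Section 3 states the results. Section 4 contains well-posedness, averaging and unique continuation. Section 5, the core of the paper, constructs controls that add a prescribed local functional to the energy. Section 6 proves the positive results, and Section 7 contains final comments. The appendices prove the well-posedness statements and the negative results.

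## 2. Preliminaries, notation and assumptions

### 2.1. Preliminaries

Let $\mathbb L^q=L^q(\Omega)\times L^q(\Gamma)$. Let $\mathbb W^{s,q}$ be the space of pairs $(y,y_\Gamma)\in W^{s,q}(\Omega)\times W^{s,q}(\Gamma)$ with $y_\Gamma=y|_\Gamma$, and let $\mathbb H^1=\mathbb W^{1,2}$. For $d+2<q<\infty$ and a bounded interval $I$, set
$$E_q=\mathbb W^{2-2/q,q},\qquad \mathfrak E^q(I)=W^{1,q}(I;\mathbb L^q)\cap L^q(I;\mathbb W^{2,q}).$$
The space $\mathfrak E^q(I)$ embeds in $C(\bar I;E_q)$, and in $C^\gamma(\bar I;C^{1+\gamma}(\bar\Omega))$ for some $\gamma>0$. For $q'>q$, the embeddings $E_{q'}\subset E_q$ and $\mathfrak E^{q'}(I)\subset C(\bar I;E_q)$ are compact.

We fix $p>d+2$ and write $E=E_p$. For a ball $\omega_0\Subset\Omega$ we also use the Fréchet space
$$\mathcal X=\Big\{\Psi\in\bigcap_qE_q:\ \psi|_{\omega_0}\in C^\infty(\omega_0)\Big\}.$$
Its bounded sets are relatively compact.

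### 2.2. Notation

- $A(r)=\int_0^r\sigma$, so that $\nabla\cdot(\sigma(\psi)\nabla\psi)=\Delta A(\psi)$.
- $\|\Psi\|_\infty$ is the larger of the two supremum norms.
- $S_{t,s}$ is the flow of (1.1) from time $s$ to time $t$, with $v=0$.
- A function $\zeta\in C_c^\infty(\Omega)$ is identified with the pair $(\zeta,0)$.
- A map between Fréchet spaces, possibly depending on parameters, is *regular* if all its iterated directional derivatives exist and are jointly continuous in the base point, the directions and the parameters. Order zero is included. Regular maps obey the chain rule.

### 2.3. Assumptions

- **(A1)** $T>0$, $d\ge1$, and $\Omega$ is bounded and connected with $C^\infty$ boundary.
- **(A2)** $\omega,\mathcal O\subset\Omega$ and $\Sigma\subset\Gamma$ are open, $\omega\cap\mathcal O\neq\varnothing$, $\theta>0$ and $\theta_\Gamma\ge0$.
- **(A3)** $\sigma,\delta,a,b\in C^\infty(\mathbb R)$, $\sigma,\delta\ge\rho>0$, and $ra(r),\,rb(r)\ge-C(1+r^2)$.
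- **(A4)** $f$ and $f_\Gamma$ are Hölder continuous on $\bar\Omega\times[0,T]$ and $\Gamma\times[0,T]$.
- **(A5)** The bulk law is *subquadratic*: $|A(r)|+|a(r)|=o(r^2)$ as $|r|\to\infty$.
- **(A6)** The bulk law is neither *affine* ($\sigma$ constant and $a$ affine) nor *periodic* ($\sigma$ and $a$ have a common period $L>0$).

Controls belong to $L^\infty(\omega\times(0,T))$. Admissible bulk laws include $\sigma=1$ with $a(r)=r/(1+r^2)$ or $a(r)=r+\sin r$, and $\sigma(r)=(1+r^2)^{1/4}$ with $a=0$.

## 3. Main results

**Theorem 3.1.** *Assume (A1)–(A6). Let $\Psi_*\in E$, $R,\varepsilon>0$ and $n\ge1$, and let $V\subset E$ be finite-dimensional. There is a control $v$ such that:*

- *(a) $|\mathcal J_v(\Psi_*+Z)-\mathcal J_v(\Psi_*)|\le\varepsilon$ for all $Z\in E$ with $\|Z\|_\infty\le R$;*
- *(b) the multilinear forms $D^k\mathcal J_v(\Psi_*)$, $1\le k\le n$, have norm at most $\varepsilon$ on $E$;*
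- *(c) $D^k\mathcal J_v(\Psi_*)=0$ on $V^k$ for $1\le k\le n$.*

*The control can be supported in any given nonempty open set $\mathcal Q\subset(\omega\cap\mathcal O)\times(0,T)$. It is smooth if $f$ is smooth in $\mathcal Q$.*

Constants are not the only possible targets.

**Theorem 3.2.** *Assume (A1)–(A6). For every compact $K\subset E$, every $\Phi\in C(K)$ and every $\varepsilon>0$, there are a control $v$ and a constant $\gamma$ with $|\mathcal J_v-\gamma-\Phi|\le\varepsilon$ on $K$.*

Properties (a) and (b) can also be combined with exact insensitization in the classical sense.

**Corollary 3.3.** *Assume (A1)–(A6), $a(0)=b(0)=0$, and that $F$ vanishes for $t$ near $0$. For all $R,\varepsilon,n$ there is a control which satisfies (a) and (b) at $\Psi_*=0$, and for which $D\mathcal J_v(0)=0$ on all of $E$.*

The last result shows the limits of these statements.

**Theorem 3.4.**

1. *Assume (A1)–(A4). Suppose that $(\sigma,a)$ and $(\delta,b)$ are both affine, or that the four functions have a common period. Then, for some $R$ and $\varepsilon$, no control satisfies (a).*
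2. *Assume (A1), and let $\sigma=\delta=\theta=1$, $b=0$, $\theta_\Gamma=0$, $F=0$ and $a(r)=r(1+r^2)^{\kappa/2}$. Suppose either that $\kappa=1$ and $\mathcal O\not\subset\bar\omega$, or that $0<\kappa<1$ and $\varnothing\neq\mathcal O\Subset\Omega\setminus\bar\omega$. For every small $T$ there is $\varepsilon>0$ such that no control satisfies (a) with $\Psi_*=(1,1)$ and $R=1$.*
3. *Assume (A1)–(A4). If $D\mathcal J_v(\Psi_*)=0$, then $D^2\mathcal J_v(\Psi_*)\ne0$.*

**Reduction of the problem.** We show that a short control can add to the energy almost exactly any smooth function of finitely many derivatives $\partial^\alpha\psi(x_0,t_0)$, plus a constant. When the control ends, the state is almost unchanged. By unique continuation these derivatives determine the whole trajectory. The added term can therefore compensate the energy accumulated everywhere else, including on the surface.

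**Comments on the assumptions.** When (A1)–(A5) hold and $(\delta,b)=(\sigma,a)$, part 1 shows that (A6) is necessary and sufficient for Theorem 3.1. By part 2, one can neither replace $o(r^2)$ by $O(r^2)$ nor drop the condition $\omega\cap\mathcal O\neq\varnothing$. By part 3, one cannot take $\varepsilon=0$ in (a), nor $V=E$ in (c) when $n\ge2$.

Theorem 3.1 has no restriction on the dimension, the nominal state or the size of the source. In exchange, it requires more smoothness than [7], and conditions at infinity that a local result does not need.

## 4. Well-posedness results

Propositions 4.1 and 4.2 are proved in Appendix A.

### 4.1. Linear systems

**Proposition 4.1.** *Let $m,m_\Gamma\ge\rho$ be bounded, measurable, and Lipschitz in $x$ uniformly in $t$. Let $B,B_0,B_\Gamma,B_{0,\Gamma}$ belong to $L^q$ in space-time, with $q>d+2$. For $Z(0)\in E_q$ and $G=(g,g_\Gamma)\in L^q(0,T;\mathbb L^q)$, the system*
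$$z_t-m\Delta z+B\cdot\nabla z+B_0z=g,\qquad z_{\Gamma,t}-m_\Gamma\Delta_\Gamma z_\Gamma+B_\Gamma\cdot\nabla z+B_{0,\Gamma}z_\Gamma=g_\Gamma$$
*has a unique solution $Z\in\mathfrak E^q(0,T)$. It satisfies $\|Z\|_{\mathfrak E^q}\le C(\|Z(0)\|_{E_q}+\|G\|_{L^q})$, where $C$ depends on the coefficients only through the stated bounds.*

### 4.2. Nonlinear system

In the next statement, a control is regarded as part of $f$.

**Proposition 4.2.** *Assume (A1) and (A3), and let $F$ be bounded.*

1. *For $\Psi_0\in E_q$, problem (1.1) has a unique solution in $\mathfrak E^q(0,T)$. The solution map is $C^\infty$ on a neighborhood of $(\Psi_0,F)$ in $E_q\times L^q(0,T;\mathbb L^q)$.*
2. *The solutions with $\|\Psi_0\|_\infty,\|F\|_\infty\le R$ are uniformly bounded. They are also bounded in $\mathfrak E^{q'}(t_1,T)$ for all $t_1>0$ and all $q'$.*
3. *Under (A4), $\psi\in C^{2,1}(\bar\Omega\times(0,T])$.*
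4. *Suppose that $f=0$ in $\omega_0\times I$, where $I$ is an open interval, and let $t_0\in I$. Then $S_{t_0,0}:E_q\to\mathcal X$ is regular, and it maps sets bounded in $\|\cdot\|_\infty$ to bounded sets. Moreover, $S_{t,s}:\mathcal X\to\mathcal X$ is regular, with parameters $s\le t$ in $I$.*

We next allow the bulk law to oscillate in time. Let $\mathcal C$ be a compact metric space of parameters, and let $F$ be bounded and defined for all times. For $k\in\mathbb N\cup\{\infty\}$, consider
$$y_s=\Delta[A_k(c,s,x,y)]-a_k(c,s,x,y)+f(x,t+s),\qquad 0<s<\tau,\qquad Y(0)=\Psi,\tag{4.1}$$
coupled with the surface equation of (1.1) at time $t+s$. Denote its solution by $Y_k$. We assume:

- $A_k$ and $a_k$ equal $A(r)$ and $a(r)$ when $x\notin\omega_0$, and $\partial_rA_k\ge\rho$;
- these functions and all their $(x,r)$-derivatives are continuous, and are bounded uniformly in $k$ for bounded $r$;
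- $\int_0^s(A_k-A_\infty)\to0$ and $\int_0^s(a_k-a_\infty)\to0$, locally uniformly in $(c,s,x,r)$.

**Lemma 4.3.** *Let $(c,t,\Psi)$ range over a compact subset of $\mathcal C\times\mathbb R\times\mathcal X$. Suppose that the solutions $Y_\infty$ exist on $[0,\tau]$ and are bounded in $C([0,\tau];C^1(\bar\Omega))$. Then $Y_k$ exists on $[0,\tau]$ for large $k$, and $Y_k-Y_\infty\to0$ uniformly in $C([0,\tau];E)$. The same convergence holds for each derivative in $\Psi$, with directions in a compact subset of $\mathcal X$.*

*Proof.* It suffices to treat a convergent sequence of parameters and directions, and to identify the limit. The same argument applies to the constant sequence $(A_\infty,a_\infty)$.

Let $R_1$ bound the $C^1$ norms of $y_\infty$. As in Appendix A, $Y_k$ exists as long as its $C^1$ norm stays bounded. Let $\tau_k$ be the first time this norm reaches $R_1+1$, with $\tau_k=\tau$ if it never does. On $(0,\tau_k)$, the equations in nondivergence form have bounded right-hand sides and uniformly Lipschitz leading coefficients. Proposition 4.1 bounds $Y_k$ in every $\mathfrak E^q(0,\tau_k)$.

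Hence, along a subsequence, $\tau_k$ converges and $Y_k(\min(\cdot,\tau_k))$ converges in $C([0,\tau];E)$ to some $Y$. Approximate $y$ by functions that are piecewise constant in time. The assumptions then give $A_k(\cdot,y_k)\rightharpoonup A_\infty(\cdot,y)$, and likewise for $a_k$. Thus $Y=Y_\infty$ up to time $\lim\tau_k$, by uniqueness. The convergence in $C^1$ now forces $\tau_k=\tau$ for large $k$.

A derivative of order $l$ in $\Psi$ solves the linearized system, with sources built from derivatives of lower order. By induction, Proposition 4.1 bounds it in every $\mathfrak E^q(0,\tau)$. By interpolation, the $r$-derivatives of $A_k$ and $a_k$ converge in the same integrated sense. The limit is therefore identified as before. ∎

**Lemma 4.4.** *Assume (A1), (A3) and (A4), with $v=0$. Let $W$ be the difference of two solutions on $(0,T]$, or a solution of the linearized system. If $w(\cdot,t_0)$ vanishes to infinite order at some $x_0\in\Omega$, with $0<t_0<T$, then $W=0$.*

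*Proof.* In both cases
$$w_t=\Delta(mw)-\kappa w,\qquad w_{\Gamma,t}=\Delta_\Gamma(m_\Gamma w_\Gamma)-\partial_\nu(mw)-\kappa_\Gamma w_\Gamma.\tag{4.2}$$
Here $m,m_\Gamma\ge\rho$ are $C^{2,1}$ for $t>0$, and $\kappa,\kappa_\Gamma$ are continuous. For a difference, $m=\int_0^1\sigma(\psi^2+sw)\,ds$, and similarly for the other coefficients.

We use strong unique continuation in the form [12, Theorem 1]. Let $m$ be positive and Lipschitz, and suppose that
$$|w_t-\nabla\cdot(m\nabla w)|\le C(|w|+|\nabla w|)\quad\text{in }B(x_0,2r)\times[t_0-4r^2,t_0].$$
If $w(\cdot,t_0)$ has a zero of infinite order at $x_0$, then it vanishes in $B(x_0,r)$. A chain of balls gives $W(t_0)=0$, and so $W=0$ for $t\ge t_0$.

Let $\mathbf A(t)$ be the operator on $\mathbb L^2$ associated with the symmetric form $\int_\Omega m|\nabla w|^2+\int_\Gamma m_\Gamma|\nabla_\Gamma w_\Gamma|^2$ on $\mathbb H^1$. On each $[t_1,t_0]$ with $t_1>0$, this form is $C^1$ in time, and
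$$\|W_t+\mathbf A(t)W\|_{\mathbb L^2}\le C\|W\|_{\mathbb H^1}.$$
Under these conditions, the backward uniqueness theorem of [19, 3] states that $W(t_0)=0$ implies $W=0$ on $[t_1,t_0]$. ∎

**Remark 4.5.** Testing (4.2) with smooth approximations of $\operatorname{sign}w$ gives $\|W(t)\|_{\mathbb L^1}\le C\|W(0)\|_{\mathbb L^1}$, for uniformly bounded solutions with the same control. Every pair in $\mathbb L^\infty$ is an $\mathbb L^1$ limit of elements of $E$ with no larger supremum norm. Hence $\mathcal J_v$ extends to $\mathbb L^\infty$, and (a) holds for independent bulk and surface perturbations.

## 5. Functionals that a short control can add to the energy

In this section we assume (A1)–(A3), (A5) and (A6). We fix a ball $\omega_0\Subset\omega\cap\mathcal O$. The source is bounded and defined for all times, and $f=0$ in $\omega_0$. We also fix a parameter cube $\mathcal C=[-1,1]^N$, which is needed only for property (c).

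### 5.1. Attainable moves

A *move* is a triple $(\tau,U,J)$, where $\tau\ge0$ and
$$(U,J):\mathcal C\times\mathbb R\times\mathcal X\to\mathcal X\times\mathbb R$$
is regular in $\Psi\in\mathcal X$, with parameters $(c,t)$. It represents an operation that starts at time $t$, lasts a time $\tau$, turns $\Psi$ into $U$, and adds $J$ to the energy. Performing two moves in succession gives the move
$$\big(\tau_1+\tau_2,\ U_2(c,t+\tau_1,U_1),\ J_1+J_2(c,t+\tau_1,U_1)\big).$$

Let $v_c\in C_c^\infty(\omega_0\times(0,\tau))$ depend continuously on $c$ in the supremum norm, and let $\gamma\in C(\mathcal C)$. Solve (1.1) from $\Psi$ at time $t$, with control $v_c(\cdot,\cdot-t)$. The associated *controlled triple* is
$$\Big(\tau,\ \Psi(t+\tau),\ \int_t^{t+\tau}\mathcal E(\Psi(s))\,ds-\gamma(c)\Big).$$
By Proposition 4.2(1) and the continuity of translations in $L^p$, it defines a regular map from $E$ to $E\times\mathbb R$.

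**Definition 5.1.** A move is *attainable* if controlled triples approximate it arbitrarily well in the following sense. The durations are close, and $(U,J)$ and any given finite number of its derivatives in $\Psi$ are uniformly close in $E\times\mathbb R$. Here $(c,t,\Psi)$ and the directions range over any given compact subsets of $\mathcal C\times\mathbb R\times\mathcal X$ and $\mathcal X$.

A regular functional $\Phi:\mathcal X\to\mathbb R$ is *readable* if the move $(0,\Psi,\lambda(c)\Phi(\Psi))$ is attainable for every $\lambda\in C(\mathcal C)$.

The goal of this section is the following result.

**Theorem 5.2.** *For $x_0\in\omega_0$, every smooth function of finitely many derivatives $\partial^\alpha\psi(x_0)$ is readable.*

**Lemma 5.3.** *The succession of two attainable moves is attainable. The free flow and the translations $(0,\Psi+\zeta,0)$, $\zeta\in C_c^\infty(\omega_0)$, are attainable.*

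*Proof.* The derivatives of a succession involve derivatives of the second move, evaluated at $U_1$ and at derivatives of $U_1$. These range over a compact subset of $\mathcal X$, so we may first replace the second move by a controlled triple. That triple is regular on $E$. We may therefore next replace the first move by a controlled triple that is close enough in $E\times\mathbb R$. The two controls are then concatenated.

The free flow is itself a controlled triple. For a translation, take a smooth $\phi$ equal to $0$ near $(-\infty,0]$ and to $1$ near $[1,\infty)$. Put $\zeta_k=\phi(ks)\zeta$ and $v=\partial_s\zeta_k$. The state minus $\zeta_k$ solves (4.1) with
$$A_k=A(r+\zeta_k),\qquad a_k=a(r+\zeta_k).$$
The limit problem has the solution $S_{t+s,t}(\Psi+\zeta)-\zeta$. Apply Lemma 4.3 on $[0,1]$ and stop at $s=1/k$. ∎

It follows that readable functionals form a vector space containing the constants. This space is closed under convergence of all derivatives, uniformly on compact sets.

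The next lemma uses the subquadratic growth. Pulses of height $M$, applied during a fraction of order $1/M$ of the time, contribute to the energy but have a vanishing effect on the dynamics.

**Lemma 5.4.** *For $x_1\in\omega_0$, the functional $\Psi\mapsto\psi(x_1)$ is readable.*

*Proof.* Let $\chi(x)=\exp\big(-1/(r_1^2-|x-x_1|^2)\big)$ in a ball $B(x_1,r_1)\Subset\omega_0$, and $\chi=0$ elsewhere. It suffices to show that $\int\chi\psi$ is readable, since we can then normalize and let $r_1\to0$.

Write $\lambda=\lambda_0\vartheta(c)$, with $\lambda_0>0$ and $|\vartheta|\le1$. We prove that, for each $\tau>0$, the move
$$\Big(\tau,\ S_{t+\tau,t}\Psi,\ \int_t^{t+\tau}\mathcal E(\Psi(s))\,ds+\frac{\lambda(c)}\tau\int_t^{t+\tau}\!\!\int_\Omega\chi\psi\Big)\tag{5.1}$$
is attainable, where $\Psi(s)=S_{s,t}\Psi$. Letting $\tau\to0$ then finishes the proof.

*Step 1: oscillating pulses.* Fix a probability density $\varrho\in C_c^\infty(1/2,3/2)$ with mean one. For large $M$, put $\kappa=\lambda_0/(\theta\tau M)<1$. Define a probability measure by
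$$\int g\,d\pi_M=(1-\kappa)g(0)+\kappa\int g(M\xi)\varrho(\xi)\,d\xi .$$
Choose $s_k\in C_c^\infty(0,\tau)$, with $0\le s_k\le 2M$, such that $g(s_k)\rightharpoonup\int g\,d\pi_M$ weakly-$*$ for every continuous $g$. Smooth $L^1$ approximations of a rapidly repeated function with distribution $\pi_M$ will do. Set
$$\zeta_k=\vartheta(c)s_k(s)\chi(x),\qquad v_c=\partial_s\zeta_k-\Delta A(\zeta_k)+a(\zeta_k)-a(0).$$

The state minus $\zeta_k$ solves (4.1) with coefficients
$$g_k=g(r+\zeta_k)-g(\zeta_k)+g(0),\qquad g\in\{A,a\}.$$
As $k\to\infty$, these converge in the sense required by Lemma 4.3 to
$$g^M=g(r)+\kappa\,\Pi_g(M\vartheta\chi,r),$$
where
$$\Pi_g(m,r)=\int\big[g(r+m\xi)-g(m\xi)-g(r)+g(0)\big]\varrho(\xi)\,d\xi .$$
Since $\partial_rA^M$ is an average of values of $\sigma$, it is at least $\rho$.

*Step 2: $g^M\to g$ with all $(x,r)$-derivatives.* Let $r$ range over a bounded set. For $m\ne0$,
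$$\Pi_g(m,r)=\int g(m\xi)\big[\varrho(\xi-r/m)-\varrho(\xi)\big]d\xi-(g(r)-g(0))\int\varrho .$$
For large $|m|$, the bracket and its $r$-derivatives are $O(1/|m|)$ and have uniformly bounded support. Thus (A5) gives $\partial_r^l\Pi_g=o(|m|)$.

In the definition of $\Pi_g$, applying $m\partial_m$ amounts to replacing $\varrho$ by $-(\xi\varrho)'$. The same estimate therefore holds for $(m\partial_m)^j\partial_r^l\Pi_g$. These functions are smooth and vanish at $m=0$. Hence
$$\big|\big((m\partial_m)^j\partial_r^l\Pi_g\big)(M\vartheta\chi,r)\big|\le M\chi\,\epsilon_{jl}(M\chi),$$
with $\epsilon_{jl}$ bounded and tending to zero at infinity.

Where $\chi>0$, any $(x,r)$-derivative of $g^M-g$ is thus bounded by a finite sum of terms
$$C\,\epsilon_{jl}(M\chi)\,\chi\prod_i|\partial^{\beta_i}\log\chi|,\qquad\beta_i\ne0.$$
The factor $\chi\prod_i|\partial^{\beta_i}\log\chi|$ is bounded and tends to zero at the boundary of the ball. So these terms tend to zero uniformly as $M\to\infty$.

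*Step 3: conclusion.* By Lemma 4.3, the solution $Y^M$ with coefficients $(A^M,a^M)$ exists for large $M$. It converges to the free solution, together with its derivatives in $\Psi$. For fixed large $M$, the same lemma gives $Y_k\to Y^M$.

Since $\zeta_k$ is supported in $\mathcal O$,
$$\mathcal E(Y_k+\zeta_k)=\mathcal E(Y_k)+\theta\int_\Omega\zeta_ky_k+\mathcal E(\zeta_k).$$
We take $\gamma(c)=\int_0^\tau\mathcal E(\zeta_k)$. The time integral of the middle term converges, with its derivatives in $\Psi$, to
$$\theta\vartheta\kappa M\int_0^\tau\!\!\int_\Omega\chi y^M=\frac\lambda\tau\int_0^\tau\!\!\int_\Omega\chi y^M.$$
Finally, $\zeta_k(\tau)=0$. Choosing first $M$ and then $k$ large proves that (5.1) is attainable. ∎

### 5.2. Nonlinear functionals

Let $\mathcal R$ be the ring of polynomials in variables $u_\alpha$, $|\alpha|\ge1$, whose coefficients are smooth functions of $u=u_0$. We write $P[\psi](x)$ for the value of $P$ at $u_\alpha=\partial^\alpha\psi(x)$.

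On $\mathcal R[x]=\mathcal R[x_1,\dots,x_d]$ we use the total derivatives and the evolutionary vector fields [24]:
$$D_i=\partial_{x_i}+\sum_\alpha u_{\alpha+e_i}\partial_{u_\alpha},\qquad \Delta=\sum_iD_i^2,\qquad \mathbf v_Q=\sum_\alpha(D^\alpha Q)\,\partial_{u_\alpha}.$$
One has $[\mathbf v_Q,\mathbf v_{Q'}]=\mathbf v_{\{Q,Q'\}}$, where $\{Q,Q'\}=\mathbf v_QQ'-\mathbf v_{Q'}Q$. Put $X=\Delta A(u)-a(u)$.

Give $u_\alpha$ the weight $|\alpha|$, and $x_i$ the weight $-1$. If $Q$ has weight at most $n$, then $\mathbf v_Q$ raises weights by at most $n$. The elements of $\mathcal R$ of weight at most $m$ form a space $\mathcal R_m\cong C^\infty(\mathbb R)^{N_m}$.

Let $\mathcal M$ be the space of all $P\in\mathcal R$ such that $\Psi\mapsto P[\psi](x)$ is readable for every $x\in\omega_0$. It contains $1$ and $u$, and $\mathcal M\cap\mathcal R_m$ is closed in $\mathcal R_m$.

**Lemma 5.5.** *The space $\mathcal M$ is invariant under the shifts $u\mapsto u+h$, and under $\partial_{u_\alpha}$, $D_i$ and $\mathbf v_X$.*

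*Proof.* Let $\Phi(\Psi)=P[\psi](x)$ with $P\in\mathcal M$. Translate by $\zeta$, read $\Phi$, and translate back. This shows that $\Phi(\cdot+\zeta)$ is readable. Taking $\zeta$ equal to a monomial near $x$ gives invariance under the shift of any one variable $u_\alpha$. Difference quotients give invariance under $\partial_{u_\alpha}$. Difference quotients in the point $x$ give invariance under $D_i$.

Now read $-\Phi/\tau$, follow the free flow for a time $\tau$, and read $\Phi/\tau$. Since $f=0$ in $\omega_0$, the added energy is
$$\int_t^{t+\tau}\mathcal E(\Psi(s))\,ds+\frac{\lambda(c)}\tau\int_t^{t+\tau}(\mathbf v_XP)[\psi(s)](x)\,ds .$$
Let $\tau\to0$ and use Proposition 4.2(4). ∎

The rest of the section is algebraic. Define
$$\mathfrak g=\{Q\in\mathcal R[x]:\ \mathbf v_Q\,\mathcal M[x]\subset\mathcal M[x]\}.$$
This vector space is closed under $\{\cdot,\cdot\}$. By Lemma 5.5, it contains $X$ and all polynomials in $x$. Setting $x=0$ maps $\mathcal M[x]$ to $\mathcal M$.

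**Lemma 5.6.** *$G(u)\in\mathcal M$ for every $G\in C^\infty(\mathbb R)$.*

*Proof.* We complexify all spaces and set
$$\mathcal M_0=\{G:\ G(u)\in\mathcal M\},\qquad \mathcal W=\{(g_1,g_2):\ \Delta g_1(u)-g_2(u)\in\mathfrak g\}.$$
Both are closed in the $C^\infty$ topology and invariant under translation, hence under differentiation. Also $(A,a)\in\mathcal W$. For $G\in\mathcal M_0$ and $(g_1,g_2)\in\mathcal W$,
$$G'(u)\big(\Delta g_1(u)-g_2(u)\big)\in\mathcal M,\tag{5.2}$$
$$g_1'G'\in\mathcal M_0 .\tag{5.3}$$
The first relation follows from the definition of $\mathfrak g$. The second holds because $\{|x|^2,\Delta g_1(u)-g_2(u)\}$ equals $2d\,g_1'(u)$ at $x=0$.

Taking $G(r)=r$ in (5.3) gives $\sigma\in\mathcal M_0$, and therefore $\Delta\sigma(u)\in\mathcal M$. Then (5.2), for the pair $(\sigma,a')$, gives $a'\in\mathcal M_0$.

Suppose that $\mathcal M_0\ne C^\infty(\mathbb R)$. We shall contradict (A6).

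*Step 1: the spectrum is discrete.* By the Hahn–Banach theorem and translation invariance, there is a nonzero compactly supported distribution $\Theta$ with $\Theta*G=0$ for all $G\in\mathcal M_0$. Its Fourier transform is a nonzero entire function. The functions $A$ and $a$ are tempered, and $A',a'\in\mathcal M_0$. Hence the symmetric set
$$\Lambda=(\operatorname{supp}\hat A\cup\operatorname{supp}\hat a)\setminus\{0\}$$
consists of zeros of $\hat\Theta$ and has no accumulation point. If $\Lambda$ were empty, $A$ and $a$ would be polynomials, hence affine by (A5). So $\Lambda\neq\varnothing$.

For $\mu\in\Lambda\cup\{0\}$, let $(A_\mu,a_\mu)$ be the part of $(A,a)$ with spectrum in $\{\mu\}$. It is the convolution of $(A,a)$ with a Schwartz function. So it belongs to $\mathcal W$ and is $o(r^2)$. It therefore equals $e^{i\mu r}$ times a pair of polynomials of degree at most one.

In particular, $A_0'=\bar\sigma$ and $a_0'=\kappa$ are constants. Moreover $\bar\sigma\ge\rho$. Indeed, $\bar\sigma=\sigma*\phi$ for any nonnegative Schwartz function $\phi$ of integral one whose spectrum is close enough to $0$.

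For $\mu\in\Lambda$, applying $\frac d{dr}-i\mu$ if necessary gives
$$(\gamma_1,\gamma_2)e^{i\mu r}\in\mathcal W\quad\text{for some }(\gamma_1,\gamma_2)\ne(0,0).\tag{5.4}$$

*Step 2: the spectrum lies in a lattice.* Use (5.3) if $\gamma_1\ne0$, and (5.2) otherwise. In both cases $e^{i\mu r}G'\in\mathcal M_0$ for $G\in\mathcal M_0$ and $\mu\in\Lambda$.

Let $n(\lambda)$ be the largest $j$ with $r^je^{i\lambda r}\in\mathcal M_0$, or $-1$ if there is none. By translation invariance, all lower powers are then allowed too. The number $n(\lambda)$ is less than the order of vanishing of $\hat\Theta$ at $\lambda$. We have just shown that
$$n(\mu)\ge0,\qquad n(\lambda+\mu)\ge n(\lambda)\qquad(\mu\in\Lambda,\ \lambda\ne0).$$

Let $\mathbb G$ be the group generated by $\Lambda$. Any two positive elements of $\mathbb G$ are joined by steps in $\Lambda$ through positive elements: take the positive steps first. So $n(\lambda)$ has a constant value $n\ge0$ on $\mathbb G\cap(0,\infty)$. This set consists of zeros of $\hat\Theta$, and hence $\mathbb G=\lambda_0\mathbb Z$ for some $\lambda_0>0$.

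*Step 3: separating diffusion from reaction.* Let $H(r)=r^ne^{i\lambda r}$, with $\lambda\in\mathbb G$ large. We claim that
$$H(u)\Delta u\in\mathcal M,\qquad H(u)|\nabla u|^2\in\mathcal M.\tag{5.5}$$
Note that a polynomial of degree at most $n$, times an exponential with positive frequency in $\mathbb G$, has a primitive in $\mathcal M_0$.

Fix $\mu\in\Lambda$, take $\lambda>|\mu|$, and choose $G\in\mathcal M_0$ with $G'=He^{-i\mu r}$. We first show that $G'(u)\Delta e^{i\mu u}\in\mathcal M$.

If $\gamma_1\ne0$ in (5.4), this follows from (5.2), since $H\in\mathcal M_0$. If $\gamma_1=0$, then $e^{i\mu u}\in\mathfrak g$. Put $X_0=\bar\sigma\Delta u-a_0(u)$. By (5.2), $\mathcal M$ contains $G'X_0$, and hence also
$$\mathbf v_{e^{i\mu u}}(G'X_0)=e^{i\mu u}G''X_0+\bar\sigma G'\Delta e^{i\mu u}-\kappa H.$$
The first term is in $\mathcal M$ by (5.2), since $e^{i\mu r}G''$ has a primitive in $\mathcal M_0$. The last term is in $\mathcal M$ too. So the middle term is.

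Thus $H(u)(\Delta u+i\mu|\nabla u|^2)\in\mathcal M$. The same holds with $-\mu$, which proves (5.5).

*Step 4: periodicity.* Let $\mu\in\Lambda\cup\{0\}$. Take $\lambda$ large and $G\in\mathcal M_0$ with $G'=H$. By (5.3), $A_\mu'H\in\mathcal M_0$. Since $n(\lambda+\mu)=n$, the function $A'_\mu$ is a constant multiple of $e^{i\mu r}$.

By (5.5) at the frequency $\lambda+\mu$, it follows that $H\Delta A_\mu(u)\in\mathcal M$. Then (5.2) gives $Ha_\mu\in\mathcal M_0$. So $a_\mu$ is also a constant multiple of $e^{i\mu r}$.

Therefore $\hat\sigma$ and $\hat a$ are sums of Dirac masses on $\lambda_0\mathbb Z$. Both $\sigma$ and $a$ have period $2\pi/\lambda_0$, contrary to (A6). ∎

**Lemma 5.7.** *There is $r_0\in\mathbb R$ with the following property. For each $\alpha\ne0$ there is $Q_\alpha\in\mathfrak g$, of weight at most $|\alpha|$, such that*
$$Q_\alpha|_{x=0,\,u=r_0}=u_\alpha+\text{a polynomial in the }u_\beta,\quad 0<|\beta|<|\alpha|.$$

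*Proof.* Fix $n\ge1$, and let $\chi$ be a homogeneous polynomial in $x$ of degree $n$.

If $\sigma$ is not constant, choose $r_0$ with $\sigma'(r_0)\ne0$, and put $Q^0=\chi$. If $\sigma$ is constant, choose $r_0$ with $a''(r_0)\neq0$, and put $Q^0=\chi a'(u)$. The latter belongs to $\mathfrak g$, because $\{\chi,X\}=\sigma\Delta\chi-\chi a'(u)$.

In both cases set $Q^{j+1}=\{Q^j,X\}$. Then $Q^n\in\mathfrak g$ has weight at most $n$. Let $c_{\gamma\alpha}$ be the coefficient of $u_\alpha$ in $Q^n|_{x=0,u=r_0}$ when $\chi=x^\gamma/\gamma!$. It suffices to show that the matrix $(c_{\gamma\alpha})_{|\gamma|=|\alpha|=n}$ is invertible.

These coefficients belong to the part of weight exactly $n$. To compute them, we may replace $X$ by $\Delta A(u)$ in the recursion. Write $u=r_0+w$, $\sigma_0=\sigma(r_0)$ and $\sigma_1=\sigma'(r_0)$. The part of $Q^j$ that is linear in $w$ is a constant-coefficient bilinear differential expression in $(\chi,w)$. Let $\ell_j(k,\xi)$ be its symbol, obtained with $\chi=e^{k\cdot x}$ and $w=e^{\xi\cdot x}$. Then $c_{\gamma\alpha}$ is the coefficient of $k^\gamma\xi^\alpha$ in $\ell_n$.

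The recursion $Q^{j+1}=\Delta(\sigma(u)Q^j)-\mathbf v_{\Delta A(u)}Q^j$ gives, in both cases,
$$\ell_{j+1}=\sigma_0(|k|^2+2k\cdot\xi)\,\ell_j+\sigma_1|k+\xi|^2(\sigma_0|k|^2)^j .$$

In the first case $\ell_0=0$, so
$$\ell_n=\sigma_1\sigma_0^{n-1}|k+\xi|^2\sum_{j=0}^{n-1}|k|^{2j}(|k|^2+2k\cdot\xi)^{n-1-j}.$$
Its part of degree $n$ in $\xi$ is
$$\sigma_1\sigma_0^{n-1}\big[(2k\cdot\xi)^n+n|k|^2|\xi|^2(2k\cdot\xi)^{n-2}\big],$$
where the second term is absent if $n=1$. The first term in the bracket has a positive diagonal coefficient matrix. The second is a positive combination of products $(|k|^2k^\beta)(|\xi|^2\xi^\beta)$, so its matrix is positive semidefinite. Their sum is invertible.

In the second case $\sigma_1=0$ and $\ell_0=a''(r_0)$. The part of $\ell_n$ of degree $n$ in $\xi$ is $a''(r_0)\sigma_0^n(2k\cdot\xi)^n$, whose matrix is again invertible. ∎

*Proof of Theorem 5.2.* Fix $m\ge1$. For each monomial $\mathfrak p=u_{\alpha_1}\cdots u_{\alpha_l}$ of weight at most $m$, including $\mathfrak p=1$, define
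$$L_{\mathfrak p}G=\mathbf v_{Q_{\alpha_1}}\cdots\mathbf v_{Q_{\alpha_l}}\big(G^{(m-l)}(u)\big)\Big|_{x=0},\qquad G\in C^\infty(\mathbb R).$$
By Lemma 5.6, $L_{\mathfrak p}G\in\mathcal M\cap\mathcal R_m$. As a function of $G$, this is an ordinary differential operator of order $m$. Its leading coefficient is $Q_{\alpha_1}\cdots Q_{\alpha_l}|_{x=0}$.

Taking these operators as columns gives a square system
$$L=C(u)\frac{d^m}{du^m}+\dots:\ C^\infty(\mathbb R)^{N_m}\to\mathcal R_m\cong C^\infty(\mathbb R)^{N_m},$$
whose range lies in $\mathcal M$. The matrix $C(r_0)$ represents the substitution $u_\alpha\mapsto Q_\alpha|_{x=0,u=r_0}$ on polynomials of weight at most $m$. By Lemma 5.7 this substitution is triangular, hence injective. So $C$ is invertible near $r_0$.

Since $\mathcal M$ is shift invariant, every translate of $L$ also has range in $\mathcal M$. Choose translates $L_j$, with leading coefficients $C_j$, and a locally finite partition of unity $(\eta_j)$ on $\mathbb R$, such that $C_j$ is invertible on $\operatorname{supp}\eta_j$. The operator
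$$\tilde LG=\sum_jL_j(\eta_jC_j^{-1}G)$$
has range in $\mathcal M$, by closedness. Its leading coefficient is the identity.

A linear system of ordinary differential equations of this form is solvable on $\mathbb R$ for every smooth right-hand side. Hence $\mathcal R_m\subset\mathcal M$ for all $m$. The theorem follows, since polynomials are dense in $C^\infty(\mathbb R^l)$ for every $l$. ∎

## 6. Insensitization of the quasilinear system

Choose a ball $\omega_0$ and an open interval $I$ with $\omega_0\times I\Subset\mathcal Q$. Fix $(x_0,t_0)\in\omega_0\times I$, and take $\eta\in C_c^\infty(\mathcal Q)$ equal to one on $\omega_0\times I$. By including $-\eta f$ in the control, we may assume that $f=0$ on $\omega_0\times I$. Assumption (A4) is preserved.

### 6.1. Approximation of the energy

Let $\psi$ and $\psi_*$ be the free solutions issued from $\Psi_0$ and $\Psi_*$. Set
$$\iota_\alpha(\Psi_0)=\partial^\alpha(\psi-\psi_*)(x_0,t_0),\qquad \ell_\alpha=D\iota_\alpha(\Psi_*).$$
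By Lemma 4.4, the $\iota_\alpha$ separate the points of $E$. By the same lemma, the $\ell_\alpha$ separate the points of $E_q$ for $d+2<q\le p$.

Let $\mathcal A$ be the algebra of smooth functions of finitely many $\iota_\alpha$. With $B=\{\Psi_0\in E:\|\Psi_0-\Psi_*\|_\infty\le R\}$, define the seminorm
$$[G]=\max\Big\{\sup_B|G-G(\Psi_*)|,\ \max_{1\le k\le n}\|D^kG(\Psi_*)\|\Big\}.$$
It is finite on $\mathcal A$, by Proposition 4.2(4).

**Lemma 6.1.** *Let $P_0,\dots,P_N\in\mathcal A$ and $\epsilon>0$. There are controls $v_c\in C_c^\infty(\omega_0\times I)$, depending continuously on $c\in[-1,1]^N$ in the supremum norm, such that*
$$\Big[\mathcal J_{v_c}-\mathcal J_0-P_0-\sum_{i=1}^Nc_iP_i\Big]\le\epsilon .$$

*Proof.* Put $S=S_{t_0,0}$, and write $P_i=\Phi_i\circ S$. Apply Section 5 to the source $F\mathbb 1_I$, which is the true source during any sufficiently short operation starting at $t_0$. By Theorem 5.2, the move $(0,\Psi,\Phi_0+\sum c_i\Phi_i)$ is attainable. For an approximating controlled triple $(\tau,U,J)$ started at $t_0$,
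$$\mathcal J_{v_c}(\Psi_0)=\int_0^{t_0}\mathcal E(S_{s,0}\Psi_0)\,ds+J(c,t_0,S\Psi_0)+\gamma(c)+\int_{t_0+\tau}^T\mathcal E\big(S_{s,t_0+\tau}U(c,t_0,S\Psi_0)\big)ds .$$

The set $S(B)$ lies in a compact subset of $\mathcal X$. So do the vectors $D^kS(\Psi_*)[Z_1,\dots,Z_k]$ with $k\le n$ and $\|Z_i\|_E\le1$. The last integral is a regular function of $U\in E$, with parameter $\tau$. The chain rule gives the estimate as soon as the approximation is close enough. ∎

**Lemma 6.2.** *For every $\epsilon>0$ there is $P_0\in\mathcal A$ with $[\mathcal J_0+P_0]\le\epsilon$.*

*Proof.* Put $G=\mathcal J_0-\mathcal J_0(\Psi_*)$.

*Values on $B$.* Let $\mathcal K$ be the closure of the set of free trajectories issued from $B$, for locally uniform convergence on $(0,T]$ with values in $E$. By Proposition 4.2(2), $\mathcal K$ is compact and consists of uniformly bounded solutions.

The function $G$ extends continuously to $\mathcal K$, by dominated convergence. So do the $\iota_\alpha$, by Proposition 4.2(4). They separate the points of $\mathcal K$, by Lemma 4.4. The Stone–Weierstrass theorem gives $P'\in\mathcal A$ with $|G+P'|\le\epsilon$ on $\mathcal K$.

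*Derivatives at $\Psi_*$.* Fix $q\in(d+2,p)$. The unit ball of $E$ is relatively compact in $E_q$, and all our functionals are regular on $E_q$. Since $E_q$ is reflexive, the $\ell_\alpha$ span a dense subspace of its dual.

The identity of $E_q$ is a limit of finite-rank operators, uniformly on compact sets. To see this, apply the linear heat flow with dynamic boundary conditions for a short time, and truncate its eigenfunction expansion. It follows that every continuous $k$-linear form on $E_q$ is a limit, in the norm of forms on $E$, of sums of products of the $\ell_\alpha$.

Adding a homogeneous polynomial $H(\iota)$ of degree $k$ does not change the derivatives of order less than $k$ at $\Psi_*$. It adds $H(\ell)$ to the Taylor term of degree $k$. Treating $k=1,\dots,n$ in turn, we find $P''\in\mathcal A$ with $P''(\Psi_*)=0$ and
$$\|D^k(G+P'')(\Psi_*)\|\le\epsilon,\qquad 1\le k\le n.$$

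*Patching.* We have $|G+P''|<\epsilon$ on a neighborhood in $\mathcal K$ of the nominal trajectory. By compactness, this neighborhood contains a set $\{\sum_{|\alpha|\le m}\iota_\alpha^2<r\}$. Take $\phi\in\mathcal A$ with $0\le\phi\le1$, equal to zero outside this set and to one where the sum is at most $r/2$. Then $P_0=\phi P''+(1-\phi)P'$ has the required property. ∎

### 6.2. Proof of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* We may assume $V\ne\{0\}$. Let $\mathbb P$ be the space of polynomials on $V$ of degree at most $n$ without constant term. Let $\mathcal T(G)\in\mathbb P$ be the Taylor polynomial of $G(\Psi_*+\cdot)-G(\Psi_*)$ on $V$.

Select $\dim V$ of the forms $\ell_\alpha$ that are coordinates on $V$. Let $P_1,\dots,P_N$ be the monomials of degrees $1$ to $n$ in the corresponding $\iota_\alpha$, rescaled so that $\sum_i[P_i]\le\varepsilon/2$. The polynomials $\mathcal T(P_i)$ form a basis of $\mathbb P$, which we use to identify $\mathbb P$ with $\mathbb R^N$. There is $C_0$ such that $|\mathcal T(G)|_\infty\le C_0[G]$ for all $G$.

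Apply Lemmas 6.2 and 6.1 with $2\epsilon\le\min(\varepsilon/2,1/C_0)$. We obtain
$$\mathcal J_{v_c}=\sum_{i=1}^Nc_iP_i+G_c,\qquad [G_c]\le2\epsilon.$$
Hence $[\mathcal J_{v_c}]\le\varepsilon$ for every $c$, which gives (a) and (b).

The map $c\mapsto-\mathcal T(G_c)$ is continuous from $[-1,1]^N$ to itself. By Brouwer's theorem it has a fixed point. At that point,
$$\mathcal T(\mathcal J_{v_c})=c+\mathcal T(G_c)=0,$$
which is (c). For the original source, the control is $v_c-\eta f$. ∎

*Proof of Theorem 3.2.* Take $\Psi_*=0$ and $R$ so large that $K\subset B$. By the Stone–Weierstrass theorem, there is $P_0\in\mathcal A$ with $|\mathcal J_0+P_0-\Phi|\le\varepsilon/2$ on $K$. Apply Lemma 6.1 with $\epsilon=\varepsilon/2$ and $c=0$. ∎

### 6.3. Proof of Corollary 3.3

As in [7], integration by parts gives $D\mathcal J_v(\Psi_*)Z=\langle H(0),Z\rangle_{\mathbb L^2}$. Here $H(T)=0$ and, along the nominal controlled state,
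$$
\left\{\begin{aligned}
&-h_t-\sigma(\psi)\Delta h+a'(\psi)h=\theta\psi\mathbb 1_{\mathcal O},\\
&-h_{\Gamma,t}-\delta(\psi_\Gamma)\Delta_\Gamma h_\Gamma+\sigma(\psi_\Gamma)\partial_\nu h+b'(\psi_\Gamma)h_\Gamma=\theta_\Gamma\psi_\Gamma\mathbb 1_\Sigma .
\end{aligned}\right.\tag{6.1}
$$
We also use the null controllability theorem of [21]; see also [8, Theorem 1 and Remark 2]. It states that the linear system with constant coefficients and positive surface diffusion can be driven from any $\mathbb L^2$ state to zero in any time. The $L^2$ control acts in any given interior ball, and its norm is bounded by a constant times that of the state.

Choose $t_1$ so small that $F=0$ on $(0,t_1)$ and
$$\Big[\int_0^{t_1}\mathcal E(\Psi)\,dt\Big]\le\varepsilon/2$$
for all sufficiently small controls on $(0,t_1)$. This is possible by Proposition 4.2(1),(2). For these controls, the flow to time $t_1$ maps $B$ into a fixed ball $\{\|\cdot\|_\infty\le R'\}$. Its first $n$ derivatives at $0$ are uniformly bounded.

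Apply Theorem 3.1 on $(t_1,T)$, with nominal state $0$, radius $R'$ and a small tolerance $\varepsilon'$. Set $v=0$ on $(t_2,t_1)$, where $t_2=t_1/2$. Over this interval, the linearized flow at zero maps $\mathbb L^2$ boundedly into $E$. So the gradient at $0$ of the energy on $(t_2,T)$ is some $H_2\in\mathbb L^2$ of norm $O(\varepsilon')$.

Fix $0<t'<t''<t_2$ and a ball $\omega'\Subset\omega_0$. Let $\bar H$ solve (6.1) with $\Psi=0$ and $\bar H(t_2)=H_2$. Let $\tilde H$ agree with $\bar H$ on $(t'',t_2)$, be driven backward to zero at time $t'$ by a control in $\omega'$, and vanish for $t<t'$.

Take $\eta_0\in C_c^\infty(\omega_0)$ equal to one near $\bar\omega'$. Take a smooth $\phi(t)$ equal to zero for $t\le t'$ and to one for $t\ge t''$. Put
$$H=(1-\eta_0)\tilde H+\eta_0\phi\bar H,\qquad g=-h_t-\sigma(0)\Delta h+a'(0)h .$$
Then $g$ is supported in $\operatorname{supp}\eta_0\times[t',t'']$. By interior regularity, $h$ and $g$ are $O(\varepsilon')$ in every $C^m$ norm near this set.

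For small $\varepsilon'$, the implicit function theorem gives a small smooth solution $\zeta$ of the pointwise equation
$$\theta\zeta+(\sigma(\zeta)-\sigma(0))\Delta h-(a'(\zeta)-a'(0))h=g.$$
It vanishes wherever $g$ does, so it extends by zero to an element of $C_c^\infty(\omega_0\times(0,t_2))$.

On $(0,t_2)$ we use the small control $v=\zeta_t-\Delta A(\zeta)+a(\zeta)$. The nominal state is then $\zeta$, and it is zero on $[t_2,t_1]$. By construction, $H$ solves (6.1) along $\zeta$, with $H(t_2)=H_2$ and $H(0)=0$. Hence $D\mathcal J_v(0)=0$. Finally, the chain rule gives $[\mathcal J_v]\le\varepsilon/2+C\varepsilon'$, which is at most $\varepsilon$ for small $\varepsilon'$. ∎

## 7. Conclusion and final comments

For a linear equation, a control changes the energy only by an affine function of the initial state. Under (A1)–(A6), it can approximately prescribe the energy, up to a constant, on any compact set of initial states.

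The controls constructed here are large, and so is the nominal energy $\mathcal J_v(\Psi_*)$. The proof uses compactness and gives no estimate of either. Three questions remain open:

- How does the least cost grow as $\varepsilon\to0$?
- Can the bounds in (b) be made uniform over a ball of nominal states?
- Is a nonlinear surface law sufficient when the bulk law is affine?

## Appendix A. Proof of Propositions 4.1 and 4.2

We use the classical $L^q$, De Giorgi–Nash and Schauder estimates for scalar parabolic equations [16].

*Proof of Proposition 4.1.* Without lower-order terms the system is triangular. One first solves the surface equation, and then a Dirichlet problem in the bulk.

For each equation, the usual freezing of coefficients in $x$ leads to an operator $\partial_t-m(t)\Delta$. The bi-Lipschitz change of time $t\mapsto\int_0^tm$ turns it into the heat operator. So the $L^q$ estimate needs no regularity of $m$ in time, and existence follows by the method of continuity.

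If $Z(0)=0$, then $\|z\|_{C([0,\tau];C^1)}\le C\tau^\gamma\|Z\|_{\mathfrak E^q(0,\tau)}$. The lower-order terms are therefore absorbed on intervals whose length depends only on their $L^q$ norms. Iterating over such intervals concludes the proof. ∎

*Proof of Proposition 4.2.* Proposition 4.1 and the contraction principle, with leading coefficients frozen at the initial state, give a unique local solution. A bound in $C^1$ gives a bound in $\mathfrak E^q$, so the solution continues while its $C^1$ norm is bounded. Both arguments also apply to (4.1).

The equation defines a smooth map $\mathfrak E^q\to L^q(0,T;\mathbb L^q)\times E_q$. Its derivative is an isomorphism, by Proposition 4.1. This gives smooth dependence.

*Supremum bound.* Let $k'=C_1(1+k)$ and $k(0)=R$, with $C_1$ large. Test both equations with $(\psi-k)_+$ and add. The normal fluxes cancel. By (A3) and Gronwall's lemma, $\psi\le k$. Similarly $\psi\ge-k$.

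*Gradient bound.* For $T'$ below the existence time, put
$$N=1+\sup_{0<t\le T'}t^{1/2}\|\nabla\psi(t)\|_\infty .$$
Fix $t\le T'$ and set $r^2=t/(2N)$. Rescale to unit size the parabolic cylinders of radius $r$ that end at time $t$. In these cylinders $r^2|\partial_\nu\psi|\le T^{1/2}$. So the rescaled surface equation is a scalar uniformly parabolic equation, with a right-hand side bounded independently of $N$.

The De Giorgi–Nash estimate bounds $\psi_\Gamma$ in a Hölder norm on smaller cylinders. The function $\int_0^{\psi_\Gamma}\delta$ then solves a nondivergence equation with Hölder coefficient and bounded right-hand side. So it is locally bounded in $W^{2,1}_q$, and so is $A(\psi_\Gamma)$.

The same two steps, for the bulk equation with these Dirichlet data, bound $A(\psi)$ locally in $W_q^{2,1}$. Scaling back gives $r\|\nabla\psi(t)\|_\infty\le C$. Hence $N\le1+C\sqrt N$, and $N$ is bounded.

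This proves global existence. Proposition 4.1, applied after a cutoff in time, gives part 2. Schauder estimates, first on $\Gamma$ and then in $\Omega$, give part 3.

*Part 4.* Derivatives with respect to the initial state solve the linearized system, with sources built from derivatives of lower order. Proposition 4.1, with cutoffs in time when the data are only in $E_q$, bounds them in every $E_{q'}$.

Iterated interior Schauder estimates bound the solution and these derivatives in $C^\infty(\omega_0)$. For data in $\mathcal X$, these bounds hold up to the initial time. On bounded subsets of $\mathcal X$, convergence in $E_q$ implies convergence in $\mathcal X$. This gives the required continuity. Difference quotients then converge in $\mathcal X$, because they are averages of the next derivative. ∎

## Appendix B. Proof of Theorem 3.4

**1.** In the affine case, use (1.2) with $Z=(1,1)$. In the periodic case, $\Psi\pm(L,L)$ is a solution whenever $\Psi$ is. So (1.2) holds with $W=Z=(L,L)$. In both cases its right-hand side is a positive number independent of $v$.

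**2.** Let $T\le1$. Choose concentric balls $B_1\Subset B_2\Subset B_3\Subset\mathcal O\setminus\bar\omega$, and a nonzero $\varphi\in C_c^\infty(B_1)$ with $0\le\varphi\le1$. Consider the initial states $\Psi_*+s\varphi$, $0\le s\le1$. All constants below are independent of $v$, $s$ and $T$.

On a ball $B(x_1,r)\subset\Omega\setminus\bar\omega$, the functions $\pm M(r^2-|x-x_1|^2)^{-2/\kappa}$ are barriers when $M$ is large. This is the classical Keller–Osserman construction. Hence $|\psi|\le C$ on each compact subset of $\Omega\setminus\bar\omega$.

The solution of (6.1) satisfies $|h|\le C$. If $\kappa=1$, this holds because $a'(r)\ge|r|$, so that $\pm1$ are barriers. If $\kappa<1$, it holds because $a'\ge0$ and $\psi\mathbb 1_{\mathcal O}$ is bounded.

In $B_3$, $\psi$ is a bounded solution of a heat equation with bounded source, and its initial value is at least one. So $\psi\ge1/2$ on $B_2\times(0,T)$ if $T$ is small.

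In $B_2$, the equation for $h$ has a bounded potential, a source at least $1/2$, zero terminal value and bounded lateral values. Heat kernel estimates give, for small $T$,
$$h(\cdot,0)\ge T/4-Ce^{-c/T}\ge T/8\qquad\text{on }B_1.$$
Integrating in $s$, we obtain $\mathcal J_v(\Psi_*+\varphi)-\mathcal J_v(\Psi_*)\ge\frac T8\int\varphi$ for every control.

**3.** Let $Z$ solve the linearized system with initial value $Z_0$. Differentiate (1.1) twice and test with the solution $H$ of (6.1). This gives
$$D^2\mathcal J_v(\Psi_*)[Z_0,Z_0]=\int_0^T\!\!\int_\Omega\beta z^2+\int_0^T\!\!\int_\Gamma\beta_\Gamma z_\Gamma^2,$$
where
$$
\begin{aligned}
\beta&=\theta\mathbb 1_{\mathcal O}+\sigma'(\psi)\Delta h-a''(\psi)h,\\
\beta_\Gamma&=\theta_\Gamma\mathbb 1_\Sigma+\delta'(\psi_\Gamma)\Delta_\Gamma h_\Gamma-\sigma'(\psi_\Gamma)\partial_\nu h-b''(\psi_\Gamma)h_\Gamma .
\end{aligned}
$$
Both functions belong to $L^p$, by Proposition 4.1.

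Suppose that $D\mathcal J_v(\Psi_*)=0$, so that $h(\cdot,0)=0$. By interior Schauder estimates for the backward equation, $\Delta h$ is continuous on $\mathcal O\times[0,T)$. Hence $\beta\ge\theta/2$ on some cylinder $U=B_2\times(0,t_1)$ with $B_2\Subset\mathcal O$.

Take a ball $B_1\Subset B_2$, and $\eta\in C_c^\infty(B_2\times[0,t_1))$ equal to one on $B_1\times\{0\}$. For $Z_0\in C_c^\infty(B_1)$, the function $(1-\eta)Z$ has zero initial value. It solves the linearized system with bulk source
$$2\nabla\cdot(\sigma(\psi)z\nabla\eta)-\sigma(\psi)z\Delta\eta-\eta_tz .$$
The energy estimate bounds $(1-\eta)Z$ in $L^2(0,T;\mathbb H^1)\cap H^1(0,T;(\mathbb H^1)')$ by $C\|z\|_{L^2(U)}$. This space embeds compactly in $L^{2p'}(0,T;\mathbb L^{2p'})$, where $p'=p/(p-1)$, because $2p'<2(d+2)/d$.

The map $Z_0\mapsto z|_U$ is injective on $C_c^\infty(B_1)$. We can therefore choose data $Z_0^k$ whose solutions are orthonormal in $L^2(U)$. By compactness, $(1-\eta)Z^k\to0$ in $L^{2p'}$. So the surface integral and the bulk integral outside $U$ tend to zero, and
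$$\liminf_{k\to\infty}D^2\mathcal J_v(\Psi_*)[Z_0^k,Z_0^k]\ge\theta/2 .$$
∎
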